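# Sure Screening of Interacting Categorical Predictors across Confounder Strata: A Sphere-Covering Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening by conditional distance correlation adjusts for a confounder, but it can miss predictors that act only jointly. We determine how far the confounder itself repairs this defect. Let a response depend arbitrarily on $s$ predictors with $d$ levels each, and let $K$ strata share this dependence up to a stratum effect. Write $V$ for the size of a Hamming ball of radius $t$ in $\{0,\dots,d-1\}^s$. If $K<(d^s-1)/(V-1)$, then under every design some nontrivial response is independent of every $t$ of these predictors within each stratum. We prove that this bound is asymptotically exact. For fixed $d$ and $t=o(s)$, $(1+o(1))d^s/V$ strata exclude all such responses, for any positive within-stratum distributions, after almost every perturbation of their log-linear main effects. With exponentially many strata, the required order $t$ is determined up to an additive constant and follows Shannon's distortion–rate function. Above the threshold, for fixed $s$ and $K$, bounded responses, cell probabilities bounded below and bounded dependence blocks, an iterative conditional distance covariance procedure has the sure screening property. It evaluates $O(p^t)$ statistics and needs no marginal signal condition. Below the threshold, a statistical query lower bound of order $p^{t+1}$ holds at fixed tolerance for conditionally independent predictors.

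*Key words and phrases:* Confounding; Epistasis; Feature Screening; Statistical Query; Ultrahigh Dimension.

## 1. Introduction

Genetic association studies are stratified by ancestry, cohort or age because these covariates affect both the trait and the distribution of the variants. A separate difficulty is epistasis: $s$ variants may influence a trait although no smaller group of them is associated with it. Searching for such a group among $p$ variants takes about $p^s$ steps. The two difficulties are related. A cancellation that conceals a variant in one stratum depends on the frequencies in that stratum, and it may fail in the next.

Sure independence screening (Fan and Lv, 2008) and its model-free version (Li et al., 2012) assume that active predictors have a marginal signal. Wen et al. (2018) brought confounders into this framework with CDC-SIS, which ranks predictors by the conditional distance correlation of Wang et al. (2015). They noted that marginally unrelated predictors can be lost. They left open the theory of an iterative CDC-SIS, in the spirit of Zhong and Zhu (2015). Theory for iterated screening is available in linear models (Zhang et al., 2018). In a model-free problem, however, iteration cannot start unless some small group of active predictors is visible.

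The closest results come from learning theory. Mossel et al. (2004) observed that almost every product distribution makes all relevant variables of every noiseless Boolean function marginally visible. Their argument uses the fact that there are finitely many such functions. Smoothed analysis gives quantitative versions for a target fixed before the distribution is perturbed (Kalai et al., 2009; Chandrasekaran and Klivans, 2025). Arpe and Mossel (2008) reduced the exponent from $s$ to $s/K$ using $K$ populations. They treated noiseless Boolean functions of independent binary predictors that share one frequency within each population. Noisy responses form a continuum, and every single population conceals some of them. A guarantee for all of them at once needs a different argument.

In this paper we find how many strata such a guarantee requires. Let each predictor have $d$ levels, and put
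$$N=d^s,\qquad V(s,t)=\sum_{l=0}^t\binom sl(d-1)^l .$$
We allow the effect of the predictors to vary over strata in a $J$-dimensional family, so that $J=1$ means a common effect. A count of equations shows that about $JN/V(s,t)$ strata are needed before groups of size $t$ can reveal every model. Our main theorem is the converse. For fixed $d$ and $t=o(s)$,
$$K=(1+o(1))\,JN/V(s,t)$$
strata suffice. This holds for arbitrary positive distributions within the strata, after almost every perturbation of their main effects. For $t$ proportional to $s$ and below $(1-1/d)s$, the count is correct up to a constant factor. Thus the $s/K$ law does not extend to noisy responses. The correct law is the distortion–rate function of a uniform source.

The ratio $N/V(s,t)$ is the sphere-covering bound of coding theory. The general covering codes of Krivelevich et al. (2003) exceed it by a factor of order $t\log t$, whereas generic strata attain it when $t=o(s)$. For $t=1$, independent predictors and no stratum effects, the underlying algebraic problem is that of secant varieties of Segre varieties (Abo et al., 2009; Catalisano et al., 2011). Our argument covers growing $t$, stratum effects, and dependence that differs between strata.

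We also derive sure screening guarantees, a computational lower bound, and a result for continuous confounders. Section 2 describes the procedure and Section 3 states the results. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Iterative Screening using Conditional Distance Covariance

We observe $n$ independent copies of $(X_1,\dots,X_p,Y,Z)$, where $X_r\in\{0,\dots,d-1\}$, $d\ge2$, and $Y$ may be multivariate. Except in Theorem 5, the confounder $Z$ takes $K$ values. Fix a map $\psi$ into a separable real Hilbert space, scaled so that $\|\psi(Y)\|\le1$. For $r\notin U$, define the utility
$$\omega(r\mid U)=E\sum_{a=0}^{d-1}\big\|\operatorname{Cov}\{1(X_r=a),\psi(Y)\mid X_U,Z\}\big\|^2 .$$

The main choice of $\psi$ is the distance embedding $\psi(y)=e^{i\langle\cdot,y\rangle}-1$, in the weighted $L^2$ space that defines distance covariance. It satisfies $\|\psi(y)-\psi(y')\|^2=2|y-y'|$. If the levels of $X_r$ are coded as points at mutual distance one, then, up to the scaling of $\psi$,
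$$\omega(r\mid U)=E\{\operatorname{CDCov}^2(X_r,Y\mid X_U,Z)\}.$$
So $\omega(r\mid\emptyset)$ is the unnormalized CDC-SIS utility. The choice $\psi(y)=y$ screens for effects on the mean.

Let $\hat\omega(r\mid U)$ be the same quantity under the empirical distribution. The procedure takes a sparsity bound $s$, an order $t\le s$ and a threshold $\nu$. Starting from $\mathcal M_0=\emptyset$, for $l=1,\dots,s$ it sets
$$\mathcal M_l=\mathcal M_{l-1}\cup\{r:\hat\omega(r\mid U)\ge\nu\text{ for some }U\not\ni r\text{ with }|U|<s,\ |U\setminus\mathcal M_{l-1}|<t\}.$$
It returns $\hat{\mathcal M}=\mathcal M_s$. For $t=1$, this is an iterative CDC-SIS that conditions on $Z$ and on predictors already retained. For fixed $s$, it evaluates $O\{p^t(1+|\hat{\mathcal M}|)^{s-1}\}$ utilities.

## 3. Theoretical Properties

Write $m(x,z)=E\{\psi(Y)\mid X=x,Z=z\}$. We use the following conditions, with $0<\eta\le1$.

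**(C1)** There is a set $S$ of $s$ predictors such that
$$m(x,z)=m_0(z)+L_z\sum_{i=1}^J\phi_i(z)\,m_i(x_S).$$
The Hilbert-valued functions $m_0,\dots,m_J$ are arbitrary. The linear operators $L_z$ satisfy $\eta\|h\|\le\|L_zh\|\le\|h\|/\eta$.

**(C2)** $J\le K$, and no nonzero combination of the real functions $\phi_1,\dots,\phi_J$ vanishes at $J$ values of $Z$.

**(C3)** Every event $\{Z=z,X_U=x_U\}$ with $|U|\le s$ has probability at least $\eta$.

Condition (C1) places no restriction on interactions among predictors. With the distance embedding and $J=1$, it covers $Y=a(Z)+b(Z)g(X_S,\epsilon)$. Here $g$ is any bounded function, $\epsilon$ is independent noise, and $b$ does not vanish. With $\psi(y)=y$ and $J=2$, it covers $E(Y\mid X,Z)=a(Z)+f_1(X_S)+Zf_2(X_S)$, the form of the regression functions in Example 1 of Wen et al. (2018). Condition (C2) holds for polynomials of degree less than $J$ in a scalar confounder. The procedure does not need to know the $\phi_i$.

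Let $P_U$ denote conditional expectation given $(X_U,Z)$, and let $\|\cdot\|_2$ be the $L^2$ norm. The joint importance of $r\in S$ is
$$\delta_r=\|m-P_{S\setminus\{r\}}m\|_2^2 .$$
Predictor $r$ is *active* if $\delta_r>0$.

### 3.1. The threshold

Let $\Omega=\{0,\dots,d-1\}^S$. A *design* is a family of positive laws $Q_z$ for $X_S$ given $Z=z$. Let $\mathcal F$ be the $JN$-dimensional space of real functions $f(x,z)=\sum_i\phi_i(z)f_i(x)$, $x\in\Omega$.

Call $f\in\mathcal F$ *hidden at order $t$* if $P_Tf=P_\emptyset f$ for every $T\subseteq S$ with $|T|\le t$. A response in $\{-1,1\}$ with mean proportional to such an $f$ is independent of each such $X_T$ given $Z$. Call the design *$t$-faithful* if the only hidden functions are those that do not depend on $x$.

Given any design $Q^0$, its *tilt* by $\theta\in\mathbb R^{Ks(d-1)}$ is
$$Q_z(x)\propto Q^0_z(x)\exp\Big\{\sum_{j\in S}\theta_{z,j}(x_j)\Big\},\qquad\theta_{z,j}(0)=0. \tag{3.1}$$
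A tilt changes frequencies but preserves all log-linear interactions. In particular, it preserves independence, block structure and graphical structure. Tilts of predictors outside $S$ can be absorbed into $Q^0$.

For $1\le t<s$, write $V=V(s,t)$ and define
$$\gamma=\frac{\log V}{\log N},\qquad\kappa(s,t)=\sum_{w=2}^N\frac1{\lceil w^\gamma\rceil-1},\qquad K_+(s,t)=\lfloor J\kappa(s,t)\rfloor+J-1 .$$

**Theorem 1.** *Assume (C2), and let $1\le t<s$.*

*(i) If $K<J(N-1)/(V-1)$, no design is $t$-faithful.*

*(ii) If $K\ge K_+(s,t)$, then for every design $Q^0$, the tilt (3.1) is $t$-faithful for Lebesgue almost every $\theta$.*

*(iii) We always have*
$$\kappa(s,t)\le\frac{2N}V\min\Big\{\frac1{1-\gamma},\ \log N\Big\}.$$
*If $d$ is fixed, $s\to\infty$ and $t=o(s)$, then the thresholds in (i) and (ii) are both $(1+o(1))JN/V$, uniformly in $J$.*

The exceptional set in (ii) does not depend on the response model, so the model may be chosen after the design. Part (i) also shows that some restriction like (C1) is necessary. If $J=K$, no order below $s$ is faithful.

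Let $t^*$ be the least order at which a design is faithful, and set
$$t_0=\min\{t:K(V(s,t)-1)\ge J(N-1)\}.$$
Every design has $t^*\ge t_0$. For $R\in[0,1]$, let $D(R)\in[0,1-1/d]$ solve
$$D\log_d(d-1)-D\log_dD-(1-D)\log_d(1-D)=1-R .$$
This is the distortion–rate function of a uniform $d$-ary source under Hamming distortion.

**Corollary 1.** *Assume (C2). Fix $d$, and let $s\to\infty$ with $K/J\ge1+4\log N$ and $\log(K/J)/\log N\to R\in[0,1]$. For any designs $Q^0$ and almost all tilts, $t^*/s\to D(R)$. If $R>0$, then $t_0\le t^*\le t_0+O(1)$.*

### 3.2. Sure screening and its cost

Let $\lambda$ be the largest number such that
$$\sum_{T\subseteq S\setminus U,\ |T|\le t}\|P_{U\cup T}f-P_Uf\|_2^2\ \ge\ \lambda\,\|f-P_Uf\|_2^2\qquad\text{for all }U\subsetneq S,\ f\in\mathcal F. \tag{3.2}$$
It depends on the law of $(X_S,Z)$ and on the $\phi_i$, but not on the response.

**Theorem 2.** *(i) Assume (C1)–(C3). There is an absolute constant $C$ with the following property. If*
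$$C\eta^{-2}\{s\log p+\log(1/\eta)\}/n\le\nu\le1,$$
*then, with probability at least $1-1/p$,*
$$\{r\in S:\lambda\delta_r\ge3t2^s\eta^{-5}\nu\}\ \subseteq\ \hat{\mathcal M}\ \subseteq\ \Big\{r:\max_{|U|<s}\omega(r\mid U)\ge\nu/4\Big\}.$$
*If the predictors form blocks of size at most $b$ that are independent given $Z$, then $|\hat{\mathcal M}|\le sb$ on this event.*

*(ii) Assume (C2), $t<s$ and $K\ge K_+(s,t)$. Then $\lambda>0$ for almost every tilt of every design. Suppose further that all $Q^0_z(x)$ and $\operatorname{pr}(Z=z)$ are at least $\eta$, and that $\theta$ is uniform on $[-\tau,\tau]^{Ks(d-1)}$ with $\tau>0$. For each $\varepsilon>0$ there is then a $\lambda_0>0$ such that $\operatorname{pr}(\lambda\ge\lambda_0)\ge1-\varepsilon$. It depends only on $s,d,K,(\phi_i),\eta,\tau$ and $\varepsilon$.*

When these constants and $b$ are fixed, the procedure uses $O(p^t)$ utilities. It retains every predictor whose joint importance exceeds a constant multiple of $\log p/n$. The blocks need not be known.

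The next result shows that the order $t_0$ is also a barrier for other procedures. A *statistical query* with tolerance $\alpha$ specifies a function of $(X,Y,Z)$ with values in $[-1,1]$. It receives the expectation of that function with error at most $\alpha$ (Kearns, 1998). Queries may be chosen adaptively. For a binary response, our procedure can be run with such queries, because it uses only cell probabilities.

**Theorem 3.** *Assume (C2) and (C3), and let the predictors be independent given $Z$. For each set $S$ of $s$ predictors there is a model satisfying (C1), with $Y\in\{-1,1\}$, $\psi(y)=y$ and $\max_r\delta_r\ge\eta/s$, such that the following holds. Let $S$ be uniformly random. Consider any algorithm that makes at most $M$ queries of tolerance $\alpha$ and returns at most $p_0$ predictors. For suitable valid answers, it retains a member of $S$ with probability at most*
$$M\alpha^{-2}(s/p)^{t_0}+sp_0/p .$$

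This holds even if the law of $(X,Z)$ is known. For fixed $s$, $\alpha=p^{-o(1)}$ and $p_0=o(p)$, sure screening therefore requires $p^{t_0-o(1)}$ queries. The exponents in Theorems 2 and 3 agree whenever $K\ge K_+(s,t_0)$.

The constant $\lambda_0$ is not explicit, and Theorem 2(ii) concerns a given $S$. For independent binary predictors, additional strata give an explicit bound that holds for all $S$ simultaneously.

**Theorem 4.** *Let $d=2$, $s\ge2$ and $1\le t\le s$, and let the strata be equally likely. Given $Z=z$, let the predictors be independent with means $\mu_{zr}=\mu_r+\tau\xi_{zr}$, where $\tau>0$ and $\mu_r\pm\tau\in[1/4,3/4]$. The $\xi_{zr}$ are drawn independently from a symmetric law on $[-1,1]$ with no atom at zero. Suppose that*
$$K\ge8s\log(2p)\,\frac{2^{s-1}}{V(s-1,t-1)} .$$
*Then, with probability at least $1-1/p$ over the $\xi_{zr}$,*
$$\max_{|U|<t}\omega(r\mid U)\ge(c\tau)^{2s}\delta_r$$
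*for every $S$, every $r\in S$, and every model (C1) with $J=1$, $\phi_1=1$ and isometric $L_z$. The constant $c>0$ depends only on the law of $\xi$.*

In this setting (C3) holds with $\eta=4^{-s}/K$. By the estimation bound (A.4) below, the first round retains every predictor with $\delta_r\ge\delta$ from a sample of size polynomial in $K$, $\tau^{-s}$, $\log p$ and $1/\delta$. Hence $s$ may grow logarithmically with $n$.

### 3.3. A continuous confounder

A continuous confounder supplies infinitely many strata. We show that a generic linear trend is then enough, and that no iteration is needed.

**Theorem 5.** *Let $Z$ have a positive density on an interval, and let the $\phi_i$ be bounded, continuous and satisfy (C2). Suppose that*
$$\operatorname{pr}(X_S=x\mid Z=z)\propto Q^0_z(x)\exp\Big\{z\sum_{j\in S}\beta_j(x_j)\Big\},\qquad\beta_j(0)=0,$$
*where $Q^0_z(x)$ is positive and continuous in $z$. For almost every $\beta\in\mathbb R^{s(d-1)}$ there is a $c>0$ such that*
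$$\omega(r\mid\emptyset)\ge c\,\eta^4\delta_r$$
*for every model satisfying (C1) and every $r\in S$.*

For a bounded response, the denominator of the conditional distance correlation is bounded. With the distance embedding, Theorem 5 therefore bounds the CDC-SIS utility of Wen et al. (2018) below by a multiple of the joint importance. The predictors may be arbitrarily dependent.

## 4. Examples

Throughout this section, $J=1$ and $\phi_1=1$.

**EXAMPLE 1** (Few loci). Let $d=2$ and $t=1$. Then $\kappa(2,1)=2$ and $\kappa(3,1)=7/2$. By Theorem 1, exactly two generic strata are needed for two loci, and exactly three for three loci. This holds whatever the dependence between the loci.

**EXAMPLE 2** (A binary confounder). Let $K=d=2$. Suppose the predictors are independent within strata, and each has different frequencies in the two strata. Then $t^*=\lceil s/2\rceil$.

To see this, note that $f$ is hidden at order $t$ exactly when the derivatives of orders $1,\dots,t$ of its multilinear extension vanish at both frequency vectors. An affine change of each coordinate moves these vectors to opposite corners of the cube. The condition then says that the transformed function is constant on the Hamming ball of radius $t$ around each corner. These balls meet and cover the cube if $2t\ge s$, and are disjoint otherwise.

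A second stratum thus halves the order. By Corollary 1, reducing it to a smaller fixed fraction of $s$ takes exponentially many strata.

**EXAMPLE 3** (The gain from iteration). Let the predictors be independent within strata, with $K<d^{s-1}$. Some nonzero $g(x_{S\setminus\{r\}})$ then has mean zero in every stratum. For $f=1(x_r=1)g$, predictor $r$ is active but $\omega(r\mid\emptyset)=0$. One marginal pass therefore needs at least $d^{s-1}$ strata. The iterative procedure with $t=1$ needs only $(1+o(1))d^s/\{s(d-1)\}$ generic strata.

**EXAMPLE 4** (Case–control studies). Suppose that $\operatorname{logit}\operatorname{pr}(Y=1\mid x,z)=a(z)+\log f(x_S)$, and let $Q_z$ be the law of $X_S$ among controls. The law among cases is proportional to $fQ_z$. Hence $Y$ is independent of $X_T$ given $Z$ exactly when $E_{Q_z}(f\mid X_T)$ is constant for each $z$. Adding a constant makes any hidden function positive. Theorem 1 therefore applies to this logistic model, with the tilt placed on the control distributions.

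## 5. Discussion

For categorical predictors, the ratio $K/J$ governs the order of interaction that a generic design requires us to search. The sphere-covering bound gives that order, and the procedure of Section 2 turns it into a screening guarantee.

Several questions remain. Theorem 1 is asymptotically exact for $t=o(s)$, but it does not give the exact threshold for every $s$ and $t$. Close to the threshold, $\lambda$ may be very small, and our explicit signal bound covers only independent binary predictors. The bound on the model size uses block independence. The computational lower bound concerns statistical queries and does not apply to all algorithms. Continuous predictors are not treated.

## Appendix: Proofs

For $x\in\Omega$, let $|x|$ be the number of nonzero coordinates, and let $B_t=\{x:|x|\le t\}$. Call $D\subseteq\Omega$ a *down-set* if it is closed under replacing a coordinate by zero. Write $\gamma(s,t)=\log V(s,t)/\log d^s$.

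### A.1. Two lemmas

For $d=2$, the extremal problem in the first lemma is closely related to the generalized Hamming weights of Reed–Muller codes (Wei, 1991). We need a power bound for all $d$.

**Lemma 1.** *Every nonempty down-set satisfies $|D\cap B_t|\ge|D|^{\gamma(s,t)}$.*

*Proof.* The cases $t=0$ and $t\ge s$ are immediate. Let $1\le t<s$, so that $0<\gamma<1$, and use induction on $s$. Put
$$N'=d^{s-1},\qquad V_0=V(s-1,t),\qquad V_1=V(s-1,t-1),\qquad\gamma_i=\frac{\log V_i}{\log N'},\qquad\pi=\frac{V_0}V .$$
Then $V=V_0+(d-1)V_1$.

*Step 1: three entropy inequalities.* We claim that
$$\gamma\le\gamma_0,\qquad\pi\gamma_0+(1-\pi)\gamma_1\le\gamma,\qquad dV_1/V\le\gamma. \tag{A.1}$$
Let $\xi$ be uniform on $B_t$, so that its entropy is $H(\xi)=\log V$.

Han's inequality (Cover and Thomas, 2006) gives $(s-1)H(\xi)\le\sum_jH(\xi_{-j})\le s\log V_0$. This is the first claim.

By subadditivity and symmetry, $H(\xi_1)\ge H(\xi)/s$. Hence
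$$\pi\log V_0+(1-\pi)\log V_1=H(\xi\mid\xi_1)\le(1-1/s)\log V,$$
which is the second claim. The first two claims imply $\gamma_1\le\gamma$.

Given $\xi_1,\dots,\xi_{j-1}$, the nonzero values of $\xi_j$ have a common probability $q_j\le1/d$. This conditional law is a mixture that gives weight $dq_j$ to the uniform law. Its entropy is therefore at least $dq_j\log d$. Since $Eq_j=V_1/V$, the chain rule gives the third claim.

*Step 2: a scalar inequality.* For $1\le w\le N'$, put $a=w^{\gamma_0-\gamma}\ge1$ and $b=w^{\gamma_1-\gamma}$. We show that
$$a+(k-1)b\ge k^\gamma\qquad\text{for all real }k\in[1,d]. \tag{A.2}$$
First take $k=d$, and let $y=w/N'\le1$. The arithmetic–geometric mean inequality and (A.1) give
$$w^{\gamma_0}+(d-1)w^{\gamma_1}=V\{\pi y^{\gamma_0}+(1-\pi)y^{\gamma_1}\}\ge Vy^\gamma=(dw)^\gamma,$$
which is (A.2) at $k=d$.

If $b\le\gamma d^{\gamma-1}$, the difference of the two sides of (A.2) is nonincreasing in $k$, so (A.2) follows. If $b\ge\gamma$, it follows from $1+(k-1)\gamma\ge k^\gamma$.

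As $w$ runs from $1$ to $N'$, $b$ decreases from $1$ to $V_1d^\gamma/V$. By (A.1), this final value is at most $\gamma d^{\gamma-1}$. The remaining $w$ therefore form an interval whose endpoints are covered by the two cases above. On this interval write $b=\gamma e^{(\gamma-1)u}$, where $u\in[0,\log d]$ is affine in $\log w$. The difference in (A.2) is smallest at $k=e^u$, so (A.2) is equivalent to
$$\log a\ge\log\{(1-\gamma)e^{\gamma u}+\gamma e^{(\gamma-1)u}\}.$$
The left side is affine in $u$ and the right side is convex. The inequality holds at both endpoints, and hence throughout.

*Step 3: induction.* Slice $D$ by its first coordinate into down-sets $D_0,\dots,D_{d-1}$. Each $D_i$ is contained in $D_0$. Put $w=|D_0|$ and $v_i=(|D_i|/w)^\gamma\in[0,1]$. The induction hypothesis and $\gamma_1\le\gamma$ give
$$|D\cap B_t|\ge w^\gamma\Big(a+b\sum_{i=1}^{d-1}v_i\Big),\qquad\text{while}\qquad|D|^\gamma=w^\gamma\Big(1+\sum_{i=1}^{d-1}v_i^{1/\gamma}\Big)^\gamma .$$
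The first expression is affine in $v$ and the second is convex. It suffices to compare them at the vertices of $[0,1]^{d-1}$, where the comparison is (A.2). ∎

For variables $u=(u_{j,a})_{j\in S,\,1\le a<d}$, put $u_{j,0}=1$ and $u^x=\prod_ju_{j,x_j}$. The construction of the down-set in the next proof is a generalized Wronskian argument. It is known in polynomial identity testing through rank concentration and cone-closed bases (Agrawal et al., 2013; Forbes et al., 2018).

**Lemma 2.** *Let $W$ be a space of functions on $\Omega$, of dimension $w\ge1$. Consider the linear map sending $g\in W$ to all margins of order at most $t$ of the table $g(x)u^x$. For almost every positive $u$, this map has rank at least $\lceil w^\gamma\rceil$.*

*Proof.* Take a basis $g_1,\dots,g_w$, and set $G_i(u)=\sum_xg_i(x)u^x$. For $y\in\Omega$, let $\partial^y=\prod_{j:y_j\ne0}\partial/\partial u_{j,y_j}$ and
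$$R_y=(\partial^yG_1,\dots,\partial^yG_w).$$
At $u=0$ we have $R_y=(g_1(y),\dots,g_w(y))$. These rows therefore have rank $w$ over the field of rational functions in $u$.

Order $\Omega$ by reading its elements as integers in base $d$. Let $D$ be the set of $y$ for which $R_y$ is not in the span of the earlier rows over this field. Then $|D|=w$.

We check that $D$ is a down-set. Suppose $y\notin D$ and $y_j=0$, and let $y'$ be obtained by changing $y_j$ to $a\ne0$. Differentiate a relation $R_y=\sum_{x<y}c_xR_x$ with respect to $u_{j,a}$. The derivative of $R_x$ is zero if $x_j\ne0$. Otherwise it is $R_{x'}$, where $x'$ is obtained from $x$ by the same change, and $x'<y'$. Thus $R_{y'}$ is a combination of earlier rows, and $y'\notin D$.

The rows indexed by $D\cap B_t$ have a maximal minor that is a nonzero polynomial. They are therefore independent at almost every $u$. Finally, $u^y\partial^yG_i(u)$ is an entry of the margin of $g_i(x)u^x$ on the support of $y$. Lemma 1 completes the proof. ∎

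### A.2. Proofs of Theorem 1 and Corollary 1

*Part (i).* The functions on $\Omega$ that depend on at most $t$ coordinates span a space of dimension $V$, which contains the constants. A function $f$ is hidden exactly when it is uncorrelated with this space in every stratum. This imposes at most $K(V-1)$ linear equations on $\mathcal F$. The functions that do not depend on $x$ form a subspace of dimension $J$. If $JN-K(V-1)>J$, there is a further solution. The same argument applies when $t=0$.

*Part (ii).* Write $u_z=\exp(\theta_z)$, coordinatewise. After the normalizing constants are cleared, the equations in part (i) have coefficients that are polynomials in $(u_z)$. Their rank is at most $J(N-1)$, with equality exactly when the design is faithful. It therefore suffices to find one faithful tilt.

We choose the tilts one stratum at a time. Let $W\subseteq\mathcal F$ be the solution space of the equations from the strata used so far, and suppose that $w=\dim W>J$. By (C2), restriction to any $J$ unused strata is injective. For one of them, say $z$, the space $W_z=\{f(\cdot,z):f\in W\}$ has dimension at least $\lceil w/J\rceil\ge2$.

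Apply Lemma 2 to $Q^0_zW_z$, and fix a $u_z$ for which its conclusion holds. A function $f$ satisfies the equations of stratum $z$ exactly when the vector of margins of $f(x,z)Q_z^0(x)u_z^x$ is a multiple of the vector of margins of $Q_z^0(x)u_z^x$. This stratum therefore lowers $w$ by at least
$$\rho(w)=\big\lceil\lceil w/J\rceil^\gamma\big\rceil-1 .$$

The function $\rho$ is nondecreasing, and $1\le\rho(w)\le w-J$. Hence the potential
$$\Psi(w)=\sum_{i=J+1}^w\frac1{\rho(i)}$$
is at least one whenever $w>J$, and it falls by at least one at each step. Initially $\Psi(JN)=J\kappa(s,t)$. Whenever a further step is needed, at most $\lfloor J\kappa\rfloor-1$ strata have been used, so at least $J$ remain. The process therefore reaches $w=J$. The remaining tilts can be chosen arbitrarily.

*Part (iii).* For $x>1$ we have $\lceil x\rceil-1\ge x/2$. Also $N^{1-\gamma}=N/V$ and
$$\sum_{w=2}^Nw^{-\gamma}\le N^{1-\gamma}\min\Big\{\frac1{1-\gamma},\ \log N\Big\}.$$
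This gives the first bound. For $w>\sqrt N$ we have $w^\gamma>\sqrt V$, and so
$$\kappa(s,t)\le\sqrt N+\frac{N/V}{(1-V^{-1/2})(1-\gamma)} .$$
If $t=o(s)$, then $\gamma\to0$ and $V\to\infty$. The right side is then $(1+o(1))N/V$, and $N/V\to\infty$. The matching lower bound on $K_+$ follows from parts (i) and (ii). ∎

*Proof of Corollary 1.* Suppose first that $R>0$. The entropy estimate for Hamming balls gives $t_0/s\to D(R)<1-1/d$. Take $t=t_0+i$ with $i$ fixed, so that $\gamma(s,t)\to1-R$. There is a $q>1$, depending only on $d$ and $R$, such that for large $s$ and all $l\le t$,
$$\frac{V(s,l+1)}{V(s,l)}\ge\frac{(d-1)(s-l)}{l+1}\ge q .$$
Since $JN/V(s,t_0)\le K$, Theorem 1(iii) gives $K_+(s,t)\le(3/R+1)q^{-i}K$ for large $s$. This is at most $K$ for a suitable fixed $i$.

If $R=0$, the entropy estimate gives $t_0/s\ge1-1/d-o(1)$. For $t=\lceil(1-1/d)s\rceil$ we have $V\ge N/2$, because the ceiling of a binomial mean is at least a median. Then $K_+\le J(1+4\log N)\le K$, so $t^*\le t$. ∎

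### A.3. Proof of Theorem 2

*Part (i).* For a cell $w=\{Z=z,X_U=x_U\}$, let $p_w$ be its probability, and let $M_w=E\{1_w\psi(Y)\}$. Write $wa$ for $w\cap\{X_r=a\}$. Then
$$\omega(r\mid U)=\sum_{w,a}\big\|p_w^{-1/2}\{M_{wa}-(p_{wa}/p_w)M_w\}\big\|^2. \tag{A.3}$$

Put $\epsilon=\eta\sqrt\nu/12$. By the bounded differences inequality, a sample mean of vectors of norm at most one is within $(1+\sqrt{2x})/\sqrt n$ of its expectation with probability at least $1-e^{-x}$. There are at most $(p+1)^s/\eta$ cells with $|U|\le s$. For large enough $C$, all $p_w$ and $M_w$ are therefore estimated within $\epsilon$, with probability at least $1-1/p$.

On this event, each ratio $p_{wa}/p_w$ has error at most $2\epsilon/p_w$. Since $\|M_w\|\le p_w$, the expression in braces in (A.3) has error at most $4\epsilon$. Its empirical value has norm at most $2\hat p_w$. Each vector in (A.3) thus has error at most $6\epsilon/\sqrt\eta$. There are at most $1/\eta$ of these vectors, so
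$$\big|\hat\omega(r\mid U)^{1/2}-\omega(r\mid U)^{1/2}\big|\le\sqrt\nu/2\qquad\text{for all }r\text{ and }|U|<s. \tag{A.4}$$
This gives the upper inclusion. Under block independence, $\omega(r\mid U)=0$ for every $U$ unless the block of $r$ meets $S$. Hence $|\hat{\mathcal M}|\le sb$.

For the lower inclusion, let $U=\mathcal M_{l-1}\cap S$. Suppose that some $r_0\in S\setminus U$ satisfies the stated signal bound. Apply (3.2) to each coordinate of $\sum_i\phi_im_i$, and use the bounds on $L_z$. This gives
$$\sum_T\|P_{U\cup T}m-P_Um\|_2^2\ge\eta^4\lambda\|m-P_Um\|_2^2\ge\eta^4\lambda\delta_{r_0}.$$
There are at most $2^s$ terms. Each splits into at most $t$ orthogonal increments when the elements of $T$ are added one at a time. Hence there are an $r\in S\setminus U$ and a set $U'$, with $U\subseteq U'\subseteq S\setminus\{r\}$ and $|U'\setminus U|<t$, such that
$$\omega(r\mid U')\ge\eta\|P_{U'\cup\{r\}}m-P_{U'}m\|_2^2\ge\frac{\eta^5\lambda\delta_{r_0}}{t2^s}\ge3\nu .$$
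The first inequality uses $\operatorname{pr}(X_r=a\mid X_{U'},Z)\ge\eta$. By (A.4), $r$ enters $\mathcal M_l$. Every round thus adds a member of $S$ until $r_0$ is retained, and $s$ rounds suffice.

*Part (ii).* Fix $U\subsetneq S$. Both sides of (3.2) are built from nonnegative quadratic forms on $\mathcal F$. The form on the right vanishes exactly on $\mathcal F_U$, the functions that depend on $x$ only through $x_U$. The form on the left also vanishes there.

Suppose the left form vanishes at $f$. Then, for each $x_U$, the restriction of $f$ is hidden at order $t$ under the laws $Q_z(\cdot\mid x_U)$. These laws are tilts of $Q^0_z(\cdot\mid x_U)$. If $s'=|S\setminus U|\le t$, it follows at once that $f\in\mathcal F_U$. Otherwise, the first inequality in (A.1) gives $\gamma(s',t)\ge\gamma(s,t)$, and so $K_+(s',t)\le K_+(s,t)$. By Theorem 1(ii), $f\in\mathcal F_U$ for all $\theta$ outside a null set that does not depend on $f$. The two forms then have the same kernel for every $U$, so $\lambda>0$.

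Let $\zeta$ collect $Q^0$ and the stratum probabilities. It ranges over a compact set. The number $\lambda$ is a minimum of generalized eigenvalues on the fixed spaces $\mathcal F/\mathcal F_U$, so it is continuous in $(\zeta,\theta)$. By Fatou's lemma, the sets
$$\{\zeta:\operatorname{pr}(\lambda\le1/i)\ge\varepsilon\},\qquad i=1,2,\dots,$$
are closed. They decrease and have empty intersection, so one of them is empty. ∎

### A.4. Proof of Theorem 3

We combine Theorem 1(i) with the standard orthogonality argument for statistical queries (Blum et al., 1994; see also Joshi et al., 2024).

For each $S$, choose a function that depends on $x$ and is hidden at order $t_0-1$. Subtract its stratum means and scale it to have maximum absolute value one. Call the result $f_S$, and let $E(Y\mid X,Z)=f_S$. This model satisfies (C1). By (C3) and the Efron–Stein inequality within strata, $\sum_r\delta_r\ge\|f_S\|_2^2\ge\eta$.

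Let $E_0$ refer to the model in which $Y$ is an independent random sign. For a query $h$, put $\bar h(x,z)=\{h(x,1,z)-h(x,-1,z)\}/2$. Let $\bar h=\sum_T\bar h_T$ be its orthogonal Hoeffding decomposition within strata. The components of $f_S$ are indexed by sets $T\subseteq S$ with $|T|\ge t_0$. Therefore
$$|E_Sh-E_0h|^2=|E(\bar hf_S)|^2\le\sum_{T\subseteq S,\ |T|\ge t_0}\|\bar h_T\|_2^2 .$$
Each $T$ with $|T|\ge t_0$ lies in a uniformly random $S$ with probability at most $(s/p)^{t_0}$. Also $\sum_T\|\bar h_T\|_2^2\le1$. By Markov's inequality, $E_0h$ is a valid answer except with probability $\alpha^{-2}(s/p)^{t_0}$.

Fix the algorithm's random seed, and run it with the answers $E_0h$. Its queries and output do not depend on $S$. All these answers are valid except with probability $M\alpha^{-2}(s/p)^{t_0}$. The output meets $S$ with probability at most $sp_0/p$. The claim follows by answering $E_0h$ whenever that answer is valid. ∎

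### A.5. Proof of Theorem 4

The argument is an operator covering argument in the style of Ahlswede and Winter (2002). Choose $a\in(0,1]$ with $E\{\xi^2/(a^2+\xi^2)\}=1/2$. With $y=\xi_{zj}/a$, define the orthonormal vectors
$$e_{zj}=\frac{(1,y)^\top}{\sqrt{1+y^2}},\qquad e'_{zj}=\frac{(-y,1)^\top}{\sqrt{1+y^2}} .$$
By symmetry and the choice of $a$, both have second moment matrix $I_2/2$.

Fix a set $I$ of $s-1$ predictors. Let $\Pi_z$ be the orthogonal projection of $(\mathbb R^2)^{\otimes I}$ onto the span of the tensors
$$\bigotimes_{j\in U}e'_{zj}\otimes\bigotimes_{j\in I\setminus U}e_{zj},\qquad U\subseteq I,\ |U|<t .$$
Then $E\Pi_z$ is $v$ times the identity, where $v=V(s-1,t-1)/2^{s-1}$.

We use the matrix Chernoff inequality (Tropp, 2012). Consider independent positive semidefinite $D\times D$ matrices of norm at most one, whose expectations sum to $\mu$ times the identity. Their sum has an eigenvalue below $\mu/2$ with probability at most $De^{-\mu/8}$. A union bound over $I$ shows that, except with probability $(2p)^{s-1}e^{-Kv/8}\le1/p$,
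$$\lambda_{\min}\Big(K^{-1}\sum_z\Pi_z\Big)\ge v/2\ge2^{-s}\qquad\text{for every }I. \tag{A.5}$$

Fix $S$ and $r\in S$, and let $I=S\setminus\{r\}$. We compare the quadratic forms $\delta_r$ and $\sum_{U\subseteq I,|U|<t}\omega(r\mid U)$. The isometries $L_z$ affect neither form, and both are sums over Hilbert coordinates. We may therefore take $m_1$ to be scalar.

Let $G$ be the multilinear extension of $m_1(x_I,1)-m_1(x_I,0)$. Let $\hat g$ be its coefficient tensor in the variables $(x_j-\mu_j)/(a\tau)$. By the Cauchy–Schwarz inequality,
$$\delta_r\le\max_{x_I}G(x_I)^2\le\{1+(a\tau)^{-2}\}^s\|\hat g\|^2 .$$

Pairing a coordinate of $\hat g$ with $(1,y)$ evaluates $G$ at $\mu_{zj}$. Pairing it with $(0,1)$ applies $a\tau\,\partial_j$, and $a\tau\le1$. Moreover,
$$e'_{zj}=\sqrt{1+y^2}\,(0,1)^\top-y\,e_{zj},\qquad|y|\le1/a .$$
Hence $\|\Pi_z\hat g\|^2\le C^s\sum_{|U|<t}\{\partial_UG(\mu_z)\}^2$, where $C$ depends only on $a$.

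Every conditional variance of a predictor is at least $3/16$. Parseval's identity therefore gives
$$\omega(r\mid U)\ge\Big(\frac3{16}\Big)^{|U|+2}\frac1K\sum_z\{\partial_UG(\mu_z)\}^2 .$$
Combining these three bounds with (A.5) yields $\sum_U\omega(r\mid U)\ge(c'\tau)^{2s}\delta_r$. The sum has at most $2^s$ terms, which proves the theorem. ∎

### A.6. Proof of Theorem 5

Fix $r\in S$, and let $\mathcal N\subseteq\mathcal F$ be the subspace of functions that do not depend on $x_r$. Say that $f$ *hides $r$ at $(z,u)$* if $E\{f(X,z)\mid X_r\}$ is constant under the law proportional to $Q_z^0(x)u^x$. This is a system of linear equations in $f$, with coefficients that are polynomials in $u$.

Suppose $f(\cdot,z)$ depends on $x_r$ at some value $x_{-r}$ of the other coordinates. Tilt those coordinates so that they concentrate at $x_{-r}$ given each value of $X_r$. Then $f$ does not hide $r$. It therefore fails to hide $r$ at $(z,u)$ for almost every $u$.

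Choose $J^2N$ points $z_k$ in the interval that are linearly independent over the rationals. Split them into $JN$ groups of size $J$. Draw the $u_k$ independently from a density, and impose the equations one group at a time.

Suppose the current solution space contains some $f\notin\mathcal N$. By (C2), $f(\cdot,z_k)$ depends on $x_r$ at some point of the next group. That group then lowers the dimension almost surely. Since $\dim\mathcal F=JN$, the final solution space lies in $\mathcal N$ almost surely.

Let $A(u)$ be the matrix of all these equations. Let $A'(u)$ be obtained by appending equations that define $\mathcal N$. The two ranks agree almost everywhere, so the two maximal ranks agree. Let $\Delta(u)$ be a minor of $A(u)$ of that maximal order that is not identically zero. Whenever $\Delta(u)\ne0$, we have $\ker A(u)\subseteq\mathcal N$.

Now substitute $u_{k,j,a}=\exp\{z_k\beta_j(a)\}$. By rational independence, distinct monomials become exponentials of distinct linear forms in $\beta$. Thus $\Delta$ becomes a nonzero analytic function of $\beta$, and it vanishes only on a null set.

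Take $\beta$ outside this set. For scalar $f\in\mathcal F$, suppose that the quadratic form $\omega(r\mid\emptyset)$ vanishes. By continuity, $f$ hides $r$ at $(z,e^{z\beta})$ for every $z$, and in particular at each $z_k$. Hence $f\in\mathcal N$ and $\delta_r=0$. Because $\mathcal F$ is finite-dimensional, this inclusion of kernels gives $\omega(r\mid\emptyset)\ge c\,\delta_r$ on $\mathcal F$. Summing over Hilbert coordinates, using the bounds on $L_z$, and taking the smallest $c$ over $r\in S$ completes the proof. ∎
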